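# Sharp rounding error bounds for the Euler-Maruyama scheme without a rounding error model

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing average case bounds for the rounding error of the Euler-Maruyama scheme rest on a probabilistic model of the individual errors. We dispense with the model and analyse round to nearest arithmetic itself, in the absence of overflow and underflow. For $N$ steps and unit roundoff $\varrho$, we prove that the pathwise error is $O(\varrho\sqrt N)$ in every $L^q$, in any dimension and for all $N\le\varrho^{-2}$. We require Lipschitz coefficients, a diffusion which in each coordinate is either elliptic or comparable to that coordinate, and random variables with an even, rapidly decaying density of bounded variation. A matching lower bound holds if the initial diffusion is non zero, $N$ is large, and $N\varrho^2$ is small. Evenness can be dropped while $N=O(\varrho^{-1})$, but not beyond. For smooth scalar equations whose solutions avoid zero at almost all times, with Gaussian increments evaluated in a wider format, we identify the limit law and the exact constant. Kahan summation cannot improve the worst case order, but a different compensated update achieves $O(\varrho+N\varrho^2)$ for $N\le\varrho^{-2}$ whenever the computed diffusion term is unbiased. The upper bounds carry over to nested multilevel Monte Carlo.

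**Keywords:** rounding error, low precision, approximate random variables, the Euler-Maruyama scheme, compensated summation, local time, and multilevel Monte Carlo.

**MSC subject classification:** 65G50, 65C30, 60H35, 65C05, and 60F17.

## 1 Introduction

Low precision arithmetic is fast, and Monte Carlo simulation is a natural place to use it, since much of the work needs only modest accuracy. The obstacle is the accumulation of rounding error. Over $N$ operations with unit roundoff $\varrho$, a worst case analysis allows an error of order $N\varrho$, which in half precision is of order one after about two thousand steps. If the errors cancel like independent random variables, the order is only $\varrho\sqrt N$.

Such cancellation is usually obtained by assumption. The probabilistic analyses of Higham and Mary [12] and Hallman and Ipsen [11] treat rounding errors as independent or mean independent. Stochastic rounding has the latter property by design, but round to nearest is deterministic, and Croci and Giles [3] show how differently the two can behave in time stepping. Without a model, the effect of rounding a single random variable is well understood, through the work of Janson [14] for uniform grids and Chen [2] for non uniform grids.

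For the Euler-Maruyama scheme, Arciniega and Allen [1] assumed centred Gaussian rounding errors and obtained a mean square error of $O(N\varrho^2)$. Omland [19, theorem 4.8] made no statistical assumption and obtained $O(N^2\varrho^2)$. The closest work to ours is that of Giles and Sheridan-Methven [6]. They allow approximate random variables, and model the error at each step as a martingale increment of size $\varrho$ plus a systematic term of size $\varrho/\sqrt N$. From this model they deduce the bound $O(N\varrho^2)$ [6, lemma 2.6] and a multilevel counterpart [6, lemma 3.1]. They support the model with an approximate calculation, and are explicit that this is not a derivation. The later analysis of Haas and Giles [10] also rests on an error model. To our knowledge, Omland's bound has remained the best one proved for the arithmetic itself.

Our main contribution, theorem 2.6, is a proof that the mean square error of the actual computation has order exactly $N\varrho^2$. The upper bound holds for whole paths, all moments and any dimension, up to $N=\varrho^{-2}$, where it ceases to give any accuracy. We need a non degenerate diffusion and, once $N\gg\varrho^{-1}$, a symmetric density. Counterexamples show that neither hypothesis can simply be dropped. In particular, for an asymmetric distribution admitted in [6] the mean square error is at least of order $N^3\varrho^4$ over a range of $N$. Under further assumptions, theorem 2.7 gives the exact constant in the scalar case. Theorem 2.10 then shows that a two word update improves the mean square error to $O(\varrho^2+N^2\varrho^4)$, which removes the factor $N$ altogether for $N\le\varrho^{-1}$.

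The main difficulty is that a single rounding has a bias of up to $\varrho^2\sqrt N$. Summed over $N$ steps, this exceeds $\varrho\sqrt N$ as soon as $N>\varrho^{-1}$. Symmetry cancels the bias except near the powers of two, where the spacing of the floating point numbers changes. We bound the time which the computed path spends near these points by a discrete version of the Itô-Tanaka argument for local times.

Section 2 analyses the scheme with and without compensation, section 3 applies the results to multilevel Monte Carlo, and section 4 concludes.

## 2 Numerical solutions to stochastic differential equations

We consider $\mathrm dX_t=a(t,X_t)\,\mathrm dt+b(t,X_t)\,\mathrm dW_t$ on $[0,1]$, where $X_0=x_0\in\mathbb R^d$ and $W$ is an $m$-dimensional Wiener process. We write $\delta=1/N$, $t_n=n\delta$, $\langle x\rangle=1+|x|$, and $b_i$ for the $i$-th row of $b$. A constant $K\ge1$ is fixed throughout.

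**Assumption 2.1.** The coefficients are $K$-Lipschitz in $x$, and $|a(t,x)|+|b(t,x)|\le K\langle x\rangle$.

**Assumption 2.2.** For each $i$ there is $\omega_i\in\{0,1\}$ such that, for all $t$ and $x$,
$$K^{-1}\langle x\rangle^{-K}|x_i|^{\omega_i}\le|b_i(t,x)|\le K\langle x\rangle^{K}|x_i|^{\omega_i}.$$

Taking $\omega_i=0$ covers elliptic equations, and $\omega_i=1$ covers geometric Brownian motion. The matrix $b$ need not have full rank.

The positive constants $C$ and $c$, including those in exponents, may change between occurrences. They depend only on $K$, $d$, $m$, $x_0$, the law of the random variables, and the orders of the moments considered. They never depend on $N$ or on the precision.

### 2.1 Approximate random variables

Let $Z_n$ be identically distributed random vectors, with $Z_n$ measurable with respect to $\mathcal F_{n+1}$ and independent of $\mathcal F_n$. We write $\mathbb E_n$ for expectation given $\mathcal F_n$. In exact arithmetic the scheme is
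$$\widetilde X_{n+1}=\widetilde X_n+a(t_n,\widetilde X_n)\delta+b(t_n,\widetilde X_n)\sqrt\delta\,Z_n,\qquad\widetilde X_0=x_0 .$$
For Gaussian $Z_n$ this is the usual scheme, and otherwise it is the scheme with approximate random variables of [7].

**Assumption 2.3.** The $Z_n$ have zero mean and a density $f$ of bounded variation. Its gradient measure $Df$ satisfies, for every $k$,
$$\sup_z\langle z\rangle^kf(z)+\int\langle z\rangle^k\,|Df|(\mathrm dz)<\infty .$$

Integrating $f$ over hyperplanes shows that $\sigma\cdot Z_n$ has a density bounded by $C/|\sigma|$ for every $\sigma\ne0$. We fix $L$ with $\mathbb P(\langle Z_n\rangle>L)\le\frac14$.

**Lemma 2.1.** *Assumption 2.3 holds, with $f$ even, for the standard Gaussian distribution. It also holds, with $f$ even, for independent components $Q(U)$, where $U$ is uniform on $(0,1)$, $Q(1-u)=-Q(u)$, and $Q$ has finitely many polynomial pieces whose derivatives do not vanish on the corresponding closed intervals.*

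*Proof.* The Gaussian case is immediate. In the second case each piece contributes $1/|Q'\circ Q^{-1}|$ to the density, which is a smooth function on a compact interval. Each component therefore has a compactly supported density of bounded variation, which is even by the symmetry of $Q$. Their product has the same properties. ∎

This includes the piecewise linear approximation of [8], whose slopes are positive.

We will use the following standard stability estimate. It needs only assumption 2.1 and zero mean $Z_n$ with finite moments. If an adapted process satisfies $Y_{n+1}=Y_n+a(t_n,Y_n)\delta+b(t_n,Y_n)\sqrt\delta Z_n+\xi_n$ with $Y_0$ deterministic, then for $q\ge2$
$$\Big\|\max_{n\le N}|Y_n-\widetilde X_n|\Big\|_q\le C|Y_0-x_0|+C\Big\|\max_{n\le N}\Big|\sum_{k<n}\xi_k\Big|\Big\|_q. \tag{1}$$
It follows from Burkholder's inequality and Grönwall's lemma, as in [7, lemma 4.3].

### 2.2 The leading order error

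Let $\mathbb F$ be the binary floating point numbers with $p\ge2$ significant bits and unbounded exponent, and let $\varrho=2^{-p}$. On a *binade* $\pm[2^k,2^{k+1}]$ their spacing is $2\varrho2^k$. Let $R$ denote rounding to the nearest even, and put $r(y)=R(y)-y$. The map $R$ is odd and non decreasing, and
$$|r(y)|\le\varrho\min(|y|,|R(y)|),\qquad|R(x+u)-x|\le2|u|\quad\text{for }x\in\mathbb F. \tag{2}$$
The second bound holds because $R(x+u)$ is at least as close to $x+u$ as $x$ is. We write $\oplus$ and $\otimes$ for the rounded operations.

**Assumption 2.4.** The computed path is $\overline X_0=R(x_0)$ and $\overline X_{n+1}=R(\overline X_n+D_n)$, rounded in each coordinate. The computed increment $D_n$ is $\mathcal F_{n+1}$-measurable and, for some $\kappa\le K$,
$$|D_n-a(t_n,\overline X_n)\delta-b(t_n,\overline X_n)\sqrt\delta Z_n|\le\kappa\varrho\sqrt\delta\,\langle\overline X_n\rangle\langle Z_n\rangle .$$

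This is a worst case bound, and the errors within it may be adversarial. By (2), it holds for the evaluation $(a\otimes\delta)\oplus((b\otimes\sqrt\delta)\otimes Z_n)$ considered in [6], provided the coefficients are computed to within $O(\varrho\langle\overline X_n\rangle)$ and the stored random variable is within $O(\varrho\langle Z_n\rangle)$ of $Z_n$.

We put $\theta=\varrho\sqrt N$ and consider two regimes:

- **(A)** $N\varrho\le K$ and $\theta\le1$;
- **(B)** $f$ is even and $\theta\le1$.

In both, $\varrho\sqrt\delta=\theta\delta\le\delta$. Assumptions 2.1–2.4 are in force until the end of theorem 2.7.

The local error, its conditional mean and its centred part are
$$\eta_n=\overline X_{n+1}-\overline X_n-a(t_n,\overline X_n)\delta-b(t_n,\overline X_n)\sqrt\delta Z_n,\qquad\mu_n=\mathbb E_n\eta_n,\qquad\zeta_n=\eta_n-\mu_n .$$
Let $\Lambda_n=\langle\overline X_n\rangle$ and $\Lambda_*=\max_{n\le N}\Lambda_n$. When the step $n$ and coordinate $i$ are fixed, we abbreviate
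$$x=\overline X_{n,i},\quad\Delta=\overline X_{n+1,i}-x,\quad\alpha=a_i(t_n,\overline X_n)\delta,\quad\sigma=b_i(t_n,\overline X_n)\sqrt\delta,\quad s=|\sigma|,$$
and drop the indices from $D$, $Z$, $\eta$, $\mu$ and $\Lambda$. From (2),
$$|\eta|\le\varrho|x|+C\varrho\sqrt\delta\,\Lambda\langle Z\rangle,\qquad|\Delta|\le C(s+\delta\Lambda)\langle Z\rangle. \tag{3}$$

Although $R$ is discontinuous, it is Lipschitz on average. This will take care of all the errors made in computing the increment.

**Lemma 2.2.** *Let $x\in\mathbb F$, $\alpha\in\mathbb R$, $\sigma\in\mathbb R^m$, $s=|\sigma|$, and $\epsilon>0$. If $|D-\alpha-\sigma\cdot Z|\le\epsilon\langle Z\rangle$, then for every $k\ge0$, with $0/0=0$,*
$$\mathbb E\big[\langle Z\rangle^k\,|R(x+D)-R(x+\alpha+\sigma\cdot Z)|\big]\le C\epsilon\,(1+|\alpha|/s).$$

*Proof.* For $j\ge1$ put $Q_j=[-j,j]^m$, $\epsilon_j=2\sqrt m\,j\epsilon$, and $\lambda_j=|\alpha|+\sqrt m\,js$. Assumption 2.3 gives $\langle z\rangle^kf(z)\le C\sum_jj^{-m-3}\mathbb 1_{Q_j}(z)$. As $R$ is monotone, the expectation is at most
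$$C\sum_jj^{-m-3}\int_{Q_j}h_j(\alpha+\sigma\cdot z)\,\mathrm dz,\qquad h_j(u)=R(x+u+\epsilon_j)-R(x+u-\epsilon_j).$$
On $Q_j$ we have $|\alpha+\sigma\cdot z|\le\lambda_j$. If $\lambda_j<\epsilon_j$, then (2) bounds the integrand by $8\epsilon_j$. Otherwise, cancelling the common part of two integrals and using (2),
$$\int_{-\lambda_j}^{\lambda_j}h_j(u)\,\mathrm du\le2\epsilon_j\big(R(x+\lambda_j+\epsilon_j)-R(x-\lambda_j-\epsilon_j)\big)\le16\epsilon_j\lambda_j .$$
We then integrate first over a coordinate $z_l$ with $|\sigma_l|\ge s/\sqrt m$. In either case the integral over $Q_j$ is at most $Cj^{m+1}\epsilon(1+|\alpha|/s)$, and the sum converges. ∎

When $N\gg\varrho^{-1}$, even the boundedness of the computed path needs an argument. We use a Lyapunov function which counts floating point numbers.

**Lemma 2.3.** *In either regime, $\|\Lambda_*\|_q\le C$ for every $q\ge2$.*

*Proof.* In regime (A), (3) gives $|\eta_n|\le C\delta\Lambda_n\langle Z_n\rangle$, so Burkholder's inequality and Grönwall's lemma suffice.

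In regime (B), let $\psi$ be the piecewise linear interpolant of $\log_2$ at the powers of two. It increases by exactly $2\varrho$ between consecutive positive elements of $\mathbb F$. Put $V(y)=2^{q\psi(|y|)}$ and $V(0)=0$. Then $2^{-q}|y|^q\le V(y)\le|y|^q$ and $|V'(y)|\le C|y|^{q-1}$. We claim that for $x\in\mathbb F$ and almost every $u>0$,
$$V(R(x+u))+V(R(x-u))\le2V(x)+C(|x|+u)^{q-2}u^2. \tag{4}$$

We may take $x\ge0$. If $u\ge x/4$, the left side is at most $Cu^q$. Otherwise put $e_\pm=\psi(R(x\pm u))-\psi(x)$, so that $|e_\pm|\le8u/x\le2$ by (2). Away from ties, $e_+/(2\varrho)$ is the number of midpoints between consecutive elements of $\mathbb F$ which lie in $(x,x+u)$, and $-e_-/(2\varrho)$ is the number in $(x-u,x)$. Every gap above $x$ is at least as long as every gap in $(0,x)$, so $e_++e_-\le0$. Hence $2^{qe_+}+2^{qe_-}\le2+Cu^2/x^2$, which proves (4).

Since $\sigma\cdot Z$ is symmetric, and is either zero or has a density, (4) gives
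$$\mathbb E_nV(R(x+\sigma\cdot Z))\le V(x)+C\delta\Lambda^q.$$
Also $|D-\sigma\cdot Z|\le2K\delta\Lambda\langle Z\rangle$. Lemma 2.2, applied with zero shift, therefore gives
$$\mathbb E_n|V(R(x+D))-V(R(x+\sigma\cdot Z))|\le C\delta\Lambda^q .$$
Thus $\mathcal V_n=1+\sum_iV(\overline X_{n,i})$, which is comparable to $\Lambda_n^q$, satisfies $\mathbb E_n\mathcal V_{n+1}\le(1+C\delta)\mathcal V_n$. The maximal inequality for non negative supermartingales yields $\mathbb P(\Lambda_*>M)\le CM^{-q}$. As $q$ is arbitrary, all moments are bounded. ∎

We now estimate the bias of a single step. The cancellation behind (7) below is that of Sheppard's corrections, which Chen [2] exploits on non uniform grids. Let $\ell(y)$ be the distance from $y$ to $\mathbb B=\{0\}\cup\{\pm2^k:k\in\mathbb Z\}$, and define
$$\gamma_n=\frac{\varrho^2x^2s^2}{(s+\ell(x))^3}\quad\text{if }|x|\ge\sqrt\delta,\qquad\gamma_n=0\quad\text{otherwise}.$$

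**Lemma 2.4.** *In each coordinate, $|\mu_n|\le C\theta\delta\Lambda_n^C$ in regime (A), and $|\mu_n|\le C\theta\delta\Lambda_n^C+C\gamma_n$ in regime (B).*

*Proof.* If $|x|<\sqrt\delta$, both bounds follow from (3). Otherwise assumption 2.2 gives $s\ge\sqrt\delta|x|/(K\Lambda^{K+1})$, and so
$$|\alpha|/s\le C\Lambda^C,\qquad(|x|+|\alpha|+s)/s\le C\Lambda^C/\sqrt\delta. \tag{5}$$
Put $F(\alpha)=\mathbb E_n\,r(x+\alpha+\sigma\cdot Z)$. By lemma 2.2,
$$|\mu-F(\alpha)|\le C\kappa\theta\delta\Lambda^C. \tag{6}$$
The function $G=r^2/2=\operatorname{dist}(\cdot,\mathbb F)^2/2$ is locally Lipschitz, with $G'=-r$ almost everywhere. Integrating by parts in the direction $\sigma/s$,
$$F(\alpha)=\frac1s\int G(x+\alpha+\sigma\cdot z)\,\nu(\mathrm dz),\qquad\nu=\frac\sigma s\cdot Df. \tag{7}$$
As $G(y)\le\varrho^2y^2$, (5) gives $|F(\alpha)|\le C\varrho^2\Lambda^C/\sqrt\delta$. In regime (A) we have $\varrho\le K\delta$, and this is the required bound.

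In regime (B), we use $|G(y+\alpha)-G(y)|\le\varrho|\alpha|(|y|+|\alpha|)$ with (5) to get
$$|F(\alpha)-F(0)|\le C\varrho|\alpha|\Lambda^C/\sqrt\delta\le C\theta\delta\Lambda^C .$$
The measure $\nu$ is odd, so
$$F(0)=\frac1{2s}\int\big(G(x+\sigma\cdot z)-G(x-\sigma\cdot z)\big)\,\nu(\mathrm dz).$$
If $|u|\le\ell(x)$, then $x\pm u$ lie in one binade. There $\mathbb F$ is an arithmetic progression containing $x$ and both endpoints, so $G(x+u)=G(x-u)$. For all other $u$ the difference is at most $\varrho^2(x^2+u^2)$. The integrand therefore vanishes unless $\langle z\rangle\ge1+\ell(x)/s$, and
$$|F(0)|\le C\varrho^2s+C\frac{\varrho^2x^2}{s}\Big(1+\frac{\ell(x)}s\Big)^{-3}=C\varrho^2s+C\gamma_n. \tag{8}$$
Since $\varrho^2s\le K\theta^2\delta\Lambda$, the proof is complete. ∎

The term $C\theta\delta\Lambda_n^C$ is the systematic error allowed by the model of [6]. The term $\gamma_n$ is additional, and at a power of two it can be of order $\varrho^2/\sqrt\delta$. The next lemma shows that its cumulative effect is of lower order than $\theta$.

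**Lemma 2.5.** *In regime (B), for each $q\ge2$ there is a stopping time $\tau\le N$ such that $\mathbb P(\tau<N)\le C\theta^k$ for every $k$ and, in each coordinate,*
$$\Big\|\sum_{n<\tau}\gamma_n\Big\|_q\le C\theta^{3/2}.$$

*Proof.* For $M\ge1$, let $\tau$ be the first $n$ with $\Lambda_n>M$, or $N$ if there is none. We write $A\preceq B$ for $A\le CM^CB$, and $H$ for any quantity of the form $CM^C$. Fix a coordinate and put $\omega=\omega_i$ and $w(y)=|y|^\omega$. For $n<\tau$ we have $\sqrt\delta\,w(x)\preceq s\preceq\sqrt\delta\,w(x)$.

*A test function.* Let $M'$ be the power of two in $[2M,4M)$. Define
$$g(y)=\frac{\delta y^2}{(\sqrt\delta\,w(y)+\ell(y))^3}\quad\text{for }0<|y|\le M',$$
and $g=0$ elsewhere. Put $J_n=\delta w(x)^2g(x)$. For $n<\tau$ and $x\neq0$,
$$\gamma_n\preceq\theta^2J_n,\qquad J_n\le\sqrt\delta\,x^2/w(x)\le M\sqrt\delta\,|x|, \tag{9}$$
while $\gamma_n=J_n=0$ if $x=0$. The integral of $g$ over the binade $\pm[2^k,2^{k+1}]$ is at most
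$$2\delta\,4^{k+1}\int_0^\infty(\sqrt\delta\,2^{k\omega}+u)^{-3}\,\mathrm du=4\cdot4^{k(1-\omega)}.$$
Let $\bar g$ equal, on each binade, the average of $g$ over that binade. Then $\bar g\preceq1/w$.

Define $\Psi$ by $\Psi(0)=0$, $\Psi'=0$ on $\mathbb B$, and $\Psi''=g-\bar g$ on each binade. This is consistent because $g-\bar g$ integrates to zero on each binade. We have $|\Psi'|\preceq1$, and $\Psi'$ vanishes outside $[-M',M']$, so $|\Psi|\preceq1$. The derivative $\Psi'$ is locally absolutely continuous away from zero, and also across zero when $\omega=0$.

*One step.* Put $T_n=\Psi(x+\Delta)-\Psi(x)-\Psi'(x)\Delta$. We claim that if $H\theta\le1$ for a suitable $H$, then for $n<\tau$
$$\mathbb E_nT_n\ge J_n/H-H\delta. \tag{10}$$
We always have $|T_n|\preceq|\Delta|\preceq(\sqrt\delta\,w(x)+\delta)\langle Z\rangle$. If $w(x)<\delta$, then $\mathbb E_n|T_n|\preceq\delta$ and $J_n\preceq\delta$, which gives (10).

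Now suppose $w(x)\ge\delta$. Then
$$T_n\ge I_n-H\frac{\Delta^2}{w(x)},\qquad I_n=\mathbb 1_{\{|\Delta|\le|x|/2\}}\,\Delta^2\int_0^1(1-t)\,g(x+t\Delta)\,\mathrm dt\ge0 .$$
If $\omega=0$ or $|\Delta|\le|x|/2$, this is Taylor's formula together with $\bar g\preceq1/w$. In the remaining case it follows from $|T_n|\preceq|\Delta|\le2\Delta^2/|x|$. Since $\mathbb E_n\Delta^2/w(x)\preceq\delta$, it is enough to show $J_n\preceq\mathbb E_nI_n+\delta$.

If $|x|<\sqrt\delta$, this follows from (9). So let $|x|\ge\sqrt\delta$. On the event $\{\langle Z\rangle\le L\}$, (3) and (5) give
$$|\Delta|\le H_1\sqrt\delta\,w(x),\qquad|\eta|\preceq\varrho|x|\preceq\theta s,$$
for some $H_1\preceq1$. If $|x|<2H_1\sqrt\delta\,w(x)$, then again $J_n\preceq\delta$ by (9).

Otherwise, on the same event, $|\Delta|\le|x|/2$. As $\ell$ is 1-Lipschitz, it follows that $g(x)\preceq g(x+t\Delta)$ for $0\le t\le1$. The density bound provides $c_0>0$ with $\mathbb P(|\alpha+\sigma\cdot Z|\le2c_0s\mid\mathcal F_n)\le\frac14$, and the condition $H\theta\le1$ ensures $|\eta|\le c_0s$. Since $\Delta=\alpha+\sigma\cdot Z+\eta$, with conditional probability at least $\frac12$ we have both $\langle Z\rangle\le L$ and $|\Delta|\ge c_0s$. Hence $J_n\preceq s^2g(x)\preceq\mathbb E_nI_n$, proving (10).

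*Summation.* We have
$$\sum_{n<\tau}\mathbb E_nT_n=\Psi(\overline X_{\tau,i})-\Psi(\overline X_{0,i})-\sum_{n<\tau}\Psi'(x)\,\mathbb E_n\Delta-\mathcal M,$$
where $\mathcal M$ is the sum, up to $\tau$, of the centred increments of $\Psi(\overline X_{n,i})$. These have $L^q$ norms $\preceq\sqrt\delta$, so $\|\mathcal M\|_q\preceq1$ by Burkholder's inequality. Lemma 2.4 and (9) give $|\mathbb E_n\Delta|=|\alpha+\mu|\preceq\delta+\theta^2J_n$. With (10), this yields
$$\sum_{n<\tau}J_n\preceq1+|\mathcal M|+\theta^2\sum_{n<\tau}J_n .$$
If $H\theta\le1$ for a large enough $H$, the last term can be absorbed on the left. By (9), there is thus a constant $C_0\geq1$ such that
$$\Big\|\sum_{n<\tau}\gamma_n\Big\|_q\le C_0M^{C_0}\theta^2\qquad\text{whenever }C_0M^{C_0}\theta\le1 .$$
For $\theta\le C_0^{-2}$ we take $M=\theta^{-1/(2C_0)}$, and lemma 2.3 bounds $\mathbb P(\tau<N)$. For larger $\theta$ we take $\tau=0$ instead. ∎

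### 2.3 The accumulated error

We can now prove the main result.

**Theorem 2.6.** *Let assumptions 2.1–2.4 hold, in regime (A) or (B). Then for every $q\ge2$*
$$\Big\|\max_{n\le N}|\overline X_n-\widetilde X_n|\Big\|_q\le C\varrho\sqrt N .$$
*If also $b(0,x_0)\ne0$, there is $c>0$ such that, whenever $N\ge1/c$ and $N\varrho^2\le c$,*
$$c\,N\varrho^2\le\mathbb E|\overline X_N-\widetilde X_N|^2\le C\,N\varrho^2 .$$

*Proof.* *The upper bound.* By (3) and lemma 2.3, $\|\zeta_n\|_q\le C\varrho$. Burkholder's inequality gives $\|\max_n|\sum_{k<n}\zeta_k|\|_q\le C\theta$.

Put $S_n=\sum_{k<n}\mu_k$. This equals $\overline X_n-\overline X_0$ minus the sums of the drift terms, the diffusion terms and the $\zeta_k$. Hence every moment of $\max_n|S_n|$ is bounded. In regime (A) let $\Gamma=0$. In regime (B) let
$$\Gamma=C\sum_{i=1}^d\sum_{n<\tau}\gamma_{n,i}+2\cdot\mathbb 1_{\{\tau<N\}}\max_n|S_n| .$$
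Lemmas 2.4 and 2.5 and Hölder's inequality give, for $j\le n\le N$,
$$|S_n-S_j|\le C\theta(n-j)\delta\Lambda_*^C+\Gamma,\qquad\|\Gamma\|_q\le C\theta^{3/2}. \tag{11}$$
The upper bound follows from (1) with $\xi_n=\zeta_n+\mu_n$.

*The lower bound.* Throughout, $N$ is large and $\theta$ is small. We first show that the path keeps away from zero with positive probability.

Let $v_n=\mathbb E|\widetilde X_n-\mathbb E\widetilde X_n|^2$. The map $y\mapsto y+a(t_n,y)\delta$ multiplies distances by at least $1-K\delta$, so
$$v_{n+1}\ge(1-K\delta)^2v_n+c\delta\,\mathbb E|b(t_n,\widetilde X_n)|^2 .$$
By assumption 2.2 and $b(0,x_0)\ne0$, we have $|b(t,y)|\ge c$ for all $t$ and all $y$ near $x_0$. Since $\mathbb E|\widetilde X_n-x_0|^2\le Ct_n$, the last term is at least $c\delta$ on a fixed initial time interval. Hence $v_n\ge c$ for $n\ge N/2$. The fourth moments are bounded, so the Paley-Zygmund and Markov inequalities give $c_1>0$ with
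$$\mathbb P\big(c_1\le|\widetilde X_n|\le1/c_1\big)\ge c_1\qquad\text{for }n\ge N/2 .$$

The upper bound implies $\|\mathbb E_n\overline X_{n+1}-\widetilde X_n\|_2\le C(\theta+\sqrt\delta)$. So on an $\mathcal F_n$-measurable event of probability at least $c_1/2$, there is a coordinate $i$ for which $y=\mathbb E_n\overline X_{n+1,i}$ and $\tilde\sigma=\sqrt\delta\,b_i(t_n,\widetilde X_n)$ satisfy
$$|y|\ge c,\qquad c\sqrt\delta\le|\tilde\sigma|\le C\sqrt\delta.$$
Put $\mathcal E_n=\overline X_n-\widetilde X_n$. Because $\overline X_{n+1,i}\in\mathbb F$,
$$|\mathcal E_{n+1,i}-\mathbb E_n\mathcal E_{n+1,i}|=|\overline X_{n+1,i}-y-\tilde\sigma\cdot Z_n|\ge\operatorname{dist}(y+\tilde\sigma\cdot Z_n,\mathbb F).$$
Near the interval $[y-L|\tilde\sigma|,\,y+L|\tilde\sigma|]$ the gaps of $\mathbb F$ are at least $c\varrho$. For small $\epsilon$, the points of this interval within $\epsilon\varrho$ of $\mathbb F$ therefore have measure at most $C\epsilon(|\tilde\sigma|+\varrho)\le C\epsilon|\tilde\sigma|$. By the density bound, the distance above exceeds $\epsilon\varrho$ with conditional probability at least $\frac34-C\epsilon$. Thus
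$$\mathbb E|\mathcal E_{n+1}-\mathbb E_n\mathcal E_{n+1}|^2\ge c\varrho^2\qquad\text{for }N/2\le n<N .$$

Finally, for $j\ge N/2$ put $u=(N-j)\delta$ and write
$$\mathcal E_N=\mathcal E_j+\sum_{n=j}^{N-1}(\mathcal E_{n+1}-\mathbb E_n\mathcal E_{n+1})+\sum_{n=j}^{N-1}\big(a(t_n,\overline X_n)-a(t_n,\widetilde X_n)\big)\delta+(S_N-S_j).$$
The terms of the first sum are orthogonal to one another and to $\mathcal E_j$. Bounding the rest by the upper bound and (11), we obtain
$$\|\mathcal E_N\|_2\ge\theta\big(c\sqrt u-Cu-C\sqrt\theta\big).$$
For large $N$ we can choose $j$ so that $u\in[u_0/2,u_0]$, where $u_0$ is a small constant. The bracket is then bounded below by a positive constant once $\theta$ is small. ∎

If only the state is stored in low precision, and the increment is evaluated in a wider format, then $\kappa$ is small. In this setting we can find the exact constant. The asymptotic uniformity of rounding errors which we use is classical, and appears for rounded observations of a diffusion in Delattre and Jacod [5]. We also need two limit theorems.

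**(I)** [13, theorem IX.7.28]. In the filtration of $W$, let $\chi_n$ be an array of martingale differences and $v$ a progressively measurable process. Suppose that for each $t$, in probability and with sums over $n<\lfloor Nt\rfloor$,
$$\sum\mathbb E_n\chi_n^2\to\int_0^tv_u^2\,\mathrm du,\qquad\sum\mathbb E_n[\chi_n(W_{t_{n+1}}-W_{t_n})]\to0,\qquad\sum\mathbb E_n\chi_n^4\to0.$$
Then the partial sums converge stably in law to $\int v\,\mathrm dW'$, where $W'$ is an independent Wiener process.

**(II)** [17, theorem 5.4]. Let $U^N=H^N+\int U^N_-\,\mathrm dY^N$, where $(H^N,Y^N)$ converges in law to $(H,Y)$ in the Skorokhod topology. Suppose $Y^N$ is the sum of a martingale and a finite variation process, whose expected quadratic variation and expected total variation respectively are bounded in $N$. Then $U^N$ converges in law to the solution of $U=H+\int U_-\,\mathrm dY$.

**Theorem 2.7.** *Let assumptions 2.1, 2.2 and 2.4 hold with $d=m=1$ and $\sqrt\delta Z_n=W_{t_{n+1}}-W_{t_n}$, in the filtration of $W$. Suppose that $a$, $b$, $a_x$ and $b_x$ are continuous, and that almost surely $X_t\ne0$ for almost every $t$. If $N\to\infty$, $\theta\to0$ and $\kappa\to0$, then $\theta^{-1}(\overline X_{\lfloor Nt\rfloor}-\widetilde X_{\lfloor Nt\rfloor})$ converges in law, as a process, to the solution of*
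$$\mathrm dU_t=a_x(t,X_t)U_t\,\mathrm dt+b_x(t,X_t)U_t\,\mathrm dW_t+\frac{2^{\lfloor\log_2|X_t|\rfloor}}{\sqrt3}\,\mathrm dW'_t,\qquad U_0=0,$$
*where $W'$ is a Wiener process independent of $W$. Moreover, $\mathbb E|\overline X_N-\widetilde X_N|^2/(N\varrho^2)\to\mathbb E\,U_1^2$.*

*Proof.* By theorem 2.6 and the convergence of the Euler-Maruyama scheme, $\overline X_{\lfloor Nt\rfloor}$ and $\widetilde X_{\lfloor Nt\rfloor}$ tend to $X_t$ uniformly in probability. Passing to subsequences, we may assume that they do so almost surely. As $\mathbb B$ is countable and $b\neq0$ away from zero, the occupation times formula shows that almost surely $X_t\notin\mathbb B$ for almost every $t$.

*The bias vanishes.* For the Gaussian density $\phi$, a further integration by parts in (7) gives $F'(\alpha)=-s^{-2}\int G(x+\alpha+sz)\phi''(z)\,\mathrm dz$. By (5), $|F(\alpha)-F(0)|\le C\theta^2\delta\Lambda^C$ when $|x|\ge\sqrt\delta$. Together with (3), (6) and (8), this gives
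$$|\mu_n|\le C\theta\delta\Lambda_n^C\big(\kappa+\theta+\mathbb 1_{\{|\overline X_n|<\sqrt\delta\}}\big)+C\gamma_n .$$
The proportion of steps with $|\overline X_n|<\sqrt\delta$ tends to zero. By lemmas 2.3 and 2.5, $\theta^{-1}\sum_n|\mu_n|\to0$ in probability.

*The centred errors.* Fix $t$ with $X_t\notin\mathbb B$. Put $n=\lfloor Nt\rfloor$, $\beta_t=2^{\lfloor\log_2|X_t|\rfloor}$ and $h=2\varrho\beta_t$, and condition on $\mathcal F_n$. Then $s\to0$ and $s/h\to\infty$. The characteristic function shows that $(\alpha+\sigma Z)/h$ modulo one is asymptotically uniform and independent of $Z$.

Also $(D-\alpha-\sigma Z)/h\to0$, and with probability tending to one $x$ and $x+D$ lie in the binade of $X_t$, where the spacing is $h$. Hence $(Z,\eta/\varrho)$ converges in law to $(Z,\beta_t\upsilon)$, with $\upsilon$ uniform on $[-1,1]$ and independent of $Z$. By (3) the moments converge too, so
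$$\mathbb E_n\zeta_n^2/\varrho^2\to\beta_t^2/3,\qquad\mathbb E_n[\zeta_nZ_n]/\varrho\to0 .$$
Both quantities are bounded by $C\Lambda_*^2$, so we may integrate these limits over $t$. Furthermore $\theta^{-4}\sum_n\mathbb E\zeta_n^4\le C/N$. By (I), with $\chi_n=\zeta_n/\theta$, the process $H^N_t=\theta^{-1}(\mathcal E_0+\sum_{n<\lfloor Nt\rfloor}\eta_n)$ converges stably to $3^{-1/2}\int_0^t\beta_u\,\mathrm dW'_u$.

*The error equation.* Let $a'_n$ and $b'_n$ be the averages of $a_x(t_n,\cdot)$ and $b_x(t_n,\cdot)$ between $\widetilde X_n$ and $\overline X_n$. They are bounded by $K$, and $Y^N_t=\sum_{n<\lfloor Nt\rfloor}(a'_n\delta+b'_n\sqrt\delta Z_n)$ converges uniformly in probability to $\int a_x\,\mathrm dt+\int b_x\,\mathrm dW$. Stable convergence makes the convergence of $H^N$ and $Y^N$ joint. The scaled error solves $U^N=H^N+\int U_-^N\,\mathrm dY^N$, so (II) applies. Theorem 2.6 with $q=4$ gives convergence of the second moments. ∎

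For geometric Brownian motion, with $a=a_0x$, $b=b_0x$, $b_0\ne0$ and $x_0>0$, Itô's formula gives the constant as
$$\mathbb E\,U_1^2=\frac13\int_0^1e^{(2a_0+b_0^2)(1-t)}\,\mathbb E\big[4^{\lfloor\log_2X_t\rfloor}\big]\,\mathrm dt .$$

We next show that theorem 2.6 fails without symmetry, without non degeneracy, or without a density.

**Proposition 2.8.** *Let $d=m=1$.*

1. *Let $a=0$, $b=\frac1{24}$ and $x_0=\frac32$, with $f=\frac23$ on $[-1,0]$ and $f=\frac16$ on $(0,2]$. Assumptions 2.1–2.3 hold. For every implementation satisfying assumption 2.4, and every $N=4^j$ with $C\varrho^{-1}\le N\le c\varrho^{-4/3}$, we have $\mathbb E|\overline X_N-\widetilde X_N|^2\ge\frac12N^3\varrho^4$.*
2. *Let $a=1$, $b=0$, $x_0=1$ and $N=2/\varrho$, with exact increments. Then $\widetilde X_N-\overline X_N=1$.*
3. *Let $a=1$, $b=\frac1{16}$ and $x_0=\frac32$, with exact increments and $Z_n=\pm1$ equally likely. If $p$ is large and $N=4^j\in[2/\varrho,8/\varrho]$, then $\widetilde X_N-\overline X_N=1$ with probability at least $\frac{15}{16}$.*

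*Proof.* (1) On $[1,2]$ the spacing is $h=2\varrho$, and $s/h=2^{p-j-4}/3$, where $p-j-4\ge0$ if $c$ is small. So for $x\in\mathbb F\cap[\frac54,\frac74]$, both $x-s$ and $x+2s$ are at distance $h/3$ from $\mathbb F$. By (7),
$$F(0)=\frac1s\Big(\frac23G(x-s)-\frac12G(x)-\frac16G(x+2s)\Big)=\frac{h^2}{36s}=\frac83\varrho^2\sqrt N .$$
Lemma 2.2 gives $|\mu-F(0)|\le C\varrho/\sqrt N$. Hence $2\le\mu/(\varrho^2\sqrt N)\le3$ when $N\varrho$ is large.

Let $\tau$ be the exit time of $\overline X$ from $[\frac54,\frac74]$, capped at $N$. The variance of $Z_n$ is $\frac23$, so by Kolmogorov's inequality $\max_n|\widetilde X_n-\frac32|\le\frac18$ with probability at least $\frac34$. By Chebyshev's inequality, $|\sum_{n<\tau}\zeta_n|\le\varrho^2N^{3/2}$ with probability at least $1-C(N\varrho)^{-2}\ge\frac34$. When both events occur, $|\overline X_\tau-\widetilde X_\tau|\le4\varrho^2N^{3/2}\le\frac18$. Thus no exit occurs, $\tau=N$, and $\overline X_N-\widetilde X_N\ge\varrho^2N^{3/2}$.

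(2) We have $1\oplus\delta=1$, so the computed path is constant.

(3) Here $s=2^{-j-4}$ is a multiple of $h$, and $\delta<h/2$. So $\overline X_{n+1}=\overline X_n+sZ_n$ while $\overline X_n\in[\frac54,\frac74]$, and the drift is lost. By Kolmogorov's inequality, this walk leaves the interval with probability at most $\frac1{16}$. ∎

The distribution in the first example satisfies assumption 2.1 of [6], so the model proposed there does not follow from that assumption. The $O(\varrho^2)$ estimate of the bias in [6, lemma 2.4] has a constant which depends on the density of the increment, and that density has height of order $\delta^{-1/2}$.

### 2.4 Kahan compensated summation

Let $A_n$ and $B_n$ be the computed drift and diffusion terms. Giles and Sheridan-Methven [6] pass $A_n\oplus B_n$ to Kahan's summation [15], and suggest that an error of order $\varrho\sqrt N$ may survive. In the worst case over equations with a fixed $K$, it does so for any method of summation.

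**Proposition 2.9.** *Let $d=m=1$, $b=1$, $N=4^j\le\varrho^{-2}$, and let $Z_n$ be uniform on $[-2,-1]\cup[1,2]$. Take $A_n=a\delta$ and $B_n=\sqrt\delta R(Z_n)$. Any method whose output depends only on $x_0$ and the numbers $A_n\oplus B_n$ has a mean square error of at least $N\varrho^2/16$ for one of the two constant drifts $a=\pm\theta/4$.*

*Proof.* The gaps next to $B_n$ are at least $\varrho\sqrt\delta=4|A_n|$, so $A_n\oplus B_n=B_n$. The output is therefore the same for both drifts, whereas the two values of $\widetilde X_N$ differ by $\theta/2$. ∎

The remedy is to add the drift to the compensation term, which is small, and not to the diffusion term. For $u,v\in\mathbb F$, the TwoSum algorithm [16, section 4.2.2] uses six additions to return $u\oplus v$ and its exact error $u+v-(u\oplus v)$, which also lies in $\mathbb F$. Starting from $\overline X_0=R(x_0)$ and $e_0=0$, we update each coordinate by
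$$\begin{aligned}(y,e')&=\operatorname{TwoSum}(\overline X_n,B_n),\\ v&=(e_n\oplus e')\oplus A_n,\\ (\overline X_{n+1},e_{n+1})&=\operatorname{TwoSum}(y,v).\end{aligned} \tag{12}$$
This is the familiar double word addition, going back to Dekker [4] and used by Ogita, Rump and Oishi [18], with the drift placed in the low word. Like Kahan's method it stores two words, but it takes 14 additions per coordinate instead of five.

**Theorem 2.10.** *Let assumption 2.1 hold, and let the $Z_n$ have zero mean and finite moments of all orders. Suppose that $A_n,B_n\in\mathbb F^d$ are $\mathcal F_{n+1}$-measurable, that $\mathbb E_nB_n=0$, and that*
$$|A_n-a(t_n,\overline X_n)\delta|\le K\varrho\delta\Lambda_n,\qquad|B_n-b(t_n,\overline X_n)\sqrt\delta Z_n|\le K\varrho\sqrt\delta\,\Lambda_n\langle Z_n\rangle .$$
*Then for $N\le\varrho^{-2}$ and $q\ge2$, the scheme (12) satisfies*
$$\Big\|\max_{n\le N}|\overline X_n-\widetilde X_n|\Big\|_q\le C(\varrho+N\varrho^2).$$

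*Proof.* Put $Y_n=\overline X_n+e_n$. By (2), $|e_n|\le\varrho|\overline X_n|$ and $|e'|\le\varrho|\overline X_n+B_n|$. Only the middle line of (12) is inexact, so
$$|Y_{n+1}-Y_n-A_n-B_n|\le3\varrho(|e_n|+|e'|)+\varrho|A_n|\le C(\varrho^2+\varrho\delta)\Lambda_n\langle Z_n\rangle .$$
As $|Y_n-\overline X_n|\le\varrho\Lambda_n$, we can write
$$Y_{n+1}=Y_n+a(t_n,Y_n)\delta+b(t_n,Y_n)\sqrt\delta Z_n+\xi_n+\xi_n',\qquad\xi_n=B_n-b(t_n,Y_n)\sqrt\delta Z_n,$$
where
$$\mathbb E_n\xi_n=0,\qquad|\xi_n|\le C\varrho\sqrt\delta\,\Lambda_n\langle Z_n\rangle,\qquad|\xi'_n|\le C(\varrho^2+\varrho\delta)\Lambda_n\langle Z_n\rangle .$$
Since $\Lambda_n\le2\langle Y_n\rangle$ and $\varrho^2\le\delta$, Burkholder's inequality and Grönwall's lemma give $\|\Lambda_*\|_q\le C$. The maximal partial sums of $\xi_n$ and $\xi_n'$ are then $O(\varrho)$ and $O(N\varrho^2+\varrho)$ in $L^q$. We conclude by (1) and $|e_n|\le\varrho\Lambda_*$. ∎

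The condition $\mathbb E_nB_n=0$ is automatic if $Z_n$ is symmetric and $B_n$ is the rounded matrix vector product of the computed $b\sqrt\delta$ with $R(Z_n)$. Indeed $R$ is odd, so $B_n$ is an odd function of $Z_n$. No density or non degeneracy is needed, so this theorem also covers Rademacher and piecewise constant approximations.

## 3 Multilevel Monte Carlo

Let $P$ be a Lipschitz function of the terminal value, and let level $l$ of a multilevel Monte Carlo method [9] use $\delta=2^{-l}$. We write $\widehat P_l$ for the value obtained with Gaussian variables $\widehat Z_n$ in exact arithmetic, $\widetilde P_l$ for that obtained with coupled approximate variables $Z_n$ in exact arithmetic, and $\overline P_l$ for the low precision version of $\widetilde P_l$. The cost of the nested estimator of [6, 7] is governed by the four way differences
$$\overline\Delta_l=\widehat P_l-\widehat P_{l-1}-\overline P_l+\overline P_{l-1},\qquad\widetilde\Delta_l=\widehat P_l-\widehat P_{l-1}-\widetilde P_l+\widetilde P_{l-1}.$$

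Each coarse step uses two fine random variables. We regard it as a step driven by $(Z_{2n},Z_{2n+1})\in\mathbb R^{2m}$, with diffusion matrix $(b,b)/\sqrt2$. This preserves assumptions 2.1–2.3 and evenness, after enlarging $K$. It also allows the error from adding the two stored variables to be included in assumption 2.4.

**Corollary 3.1.** *If the fine and coarse computations satisfy the hypotheses of the upper bound in theorem 2.6, then*
$$\|\overline\Delta_l-\widetilde\Delta_l\|_q\le C\varrho\,\delta^{-1/2}.$$
*If they use (12) and satisfy the hypotheses of theorem 2.10, then*
$$\|\overline\Delta_l-\widetilde\Delta_l\|_q\le C(\varrho+\varrho^2\delta^{-1}).$$
*Here $C$ also depends on the Lipschitz constant of $P$.*

*Proof.* We have $\overline\Delta_l-\widetilde\Delta_l=(\widetilde P_l-\overline P_l)-(\widetilde P_{l-1}-\overline P_{l-1})$, and the relevant theorem bounds each bracket. ∎

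For example, take $P(x)=x$ and a scalar autonomous equation with $a$, $b$, $a'$ and $b'$ Lipschitz. Suppose $\|Z-\widehat Z\|_k\le\|\widehat Z\|_k$ for all $k\ge2$. Then [7, lemmas 4.9 and 4.10] give $\|\widetilde\Delta_l\|_2\le C\sqrt\delta\,\|Z-\widehat Z\|_{q}$ for any $q>2$. In the two cases of the corollary we obtain, respectively,
$$\mathbb E\,\overline\Delta_l^{\,2}\le C\big(\delta\|Z-\widehat Z\|_q^2+\varrho^2\delta^{-1}\big),\qquad\mathbb E\,\overline\Delta_l^{\,2}\le C\big(\delta\|Z-\widehat Z\|_q^2+\varrho^2+\varrho^4\delta^{-2}\big).$$
The first is the form of estimate predicted in [6, lemma 3.1], now proved without a model. The second improves on it. To keep the rounding contribution within the usual $O(\delta)$ variance of level $l$, it suffices to have $p\ge l$ bits without compensation, and $p\ge3l/4$ bits with (12).

## 4 Conclusions

For non degenerate equations driven by random variables with a regular, even density, we have shown that round to nearest arithmetic produces a mean square error of order exactly $N\varrho^2$, for $N$ large and $N\varrho^2$ small. The randomness of the simulation supplies the cancellation which earlier analyses assumed. Symmetry is essential once $N\gg\varrho^{-1}$, and this gives a reason to build it into approximate random variables.

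Compensating the final addition alone does not improve the worst case order, because the drift can be lost when it is added to the diffusion term. Placing the drift in the compensation term gives an error of $O(\varrho)$ for $N\le\varrho^{-1}$, and $O(N\varrho^2)$ up to $N=\varrho^{-2}$.

Our analysis excludes overflow and underflow, which need separate attention in half precision, and we have not measured the running time of (12). The limit law is proved only for scalar equations with increments evaluated in a wider format. Identifying it when every operation uses the working precision remains open.
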